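\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\be}{\mathbf e}
\newcommand{\nmin}{n_{\min}}
\newcommand{\nsec}{n'_{\max}}
\newcommand{\tnmin}{\tilde n_{\min}}
\newcommand{\diag}{\mathrm{diag}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Misclassification Bounds for Spectral Clustering under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral clustering recovers the communities of a stochastic block model (SBM) or degree-corrected block model (DCBM) even after the edges have been randomly flipped for privacy. Hehir, Slavkovi\'c and Niu proved finite-sample error bounds to this effect, relying on a difficult estimate for the norm of a sparse random matrix. We give a short proof of their bounds from first principles, including that estimate. Its core is one application of the Cauchy--Schwarz inequality, together with the fact that the degrees of a graph sum to twice its number of edges. The proof covers both models, every privacy budget and the full range of sparsity, and it gives explicit constants.
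\end{abstract}

\section{Introduction}

Community detection asks for a partition of a network's nodes according to their patterns of connection. Methods for this task are commonly studied under the stochastic block model (SBM) of \citet{holland} and the degree-corrected block model (DCBM) of \citet{karrer}. When connections are confidential, each can be reported through randomized response \citep{warner}, which gives a local form of edge differential privacy \citep{imola}. \citet{hehir} bounded the error of spectral clustering on the resulting network under both models.

Their proof draws on three results of \citet{lei}: a perturbation bound for eigenvectors, a guarantee for approximate clustering, and the estimate
\begin{equation}\label{eq:goal}
\|A-\E A\|=O(\sqrt{n\mu})
\end{equation}
for a network with independent edges of probability at most $\mu$, where $\mu\ge\log n/n$. Nearly all of the difficulty lies in (\ref{eq:goal}). The matrix Bernstein inequality misses it by a factor of $\sqrt{\log n}$, and so does not give the theorems as stated.

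Several approaches to such estimates are available. \citet{lei} follow \citet{fks} and \citet{feige}. They discretize the sphere, separate light from heavy pairs of coordinates, and control the heavy pairs through degree and discrepancy properties of the graph. \citet{bvh} and \citet[Example~4.10]{lvhy} sort closed walks by shape in order to compare moments with those of a smaller random matrix, whose norm is then bounded separately. More recent work treats a random matrix as a multiplication operator on polynomials in its entries \citep{heidary,fock,fang,meller}. For sparse embeddings, \citet{heidary} splits this operator into three bands and estimates each, the key being a bound that is additive in the dimension and the polynomial degree. For matrices with independent entries, \citet{meller}, extending \citet{fang}, separates the steps that reach a new vertex from a block-diagonal remainder. The blocks are handled by H\"older's inequality, a moment comparison for polynomials, and a net.

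We adopt this operator viewpoint, and our passage from polynomials to moments is the one in \citet[eq.~(18)]{meller}. Our contribution is to observe that for Bernoulli edges the whole quadratic form of the operator is a single sum, which one Cauchy--Schwarz inequality bounds when vertex degrees are used as weights. There are no nets, walk counts, symmetrizations, comparison matrices or separate band estimates, and the only tail bound is Markov's inequality. We also shorten the deterministic part of the argument. By working with projection matrices, we avoid aligning eigenvectors and can use one clustering lemma for both models. No step of the proof relies on a cited result.

Sections~\ref{sec:models}--\ref{sec:methods} set out the models, the privacy mechanism and the algorithms. Section~\ref{sec:results} states the misclassification bounds, and Section~\ref{sec:discussion} comments on the argument. The proofs are in Section~\ref{sec:proofs}, where Lemma~\ref{lem:moment} is the central step.

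\section{Network Models and Notation}\label{sec:models}

A label vector $\theta\in[k]^n$ divides $[n]=\{1,\dots,n\}$ into nonempty blocks $C_j=\{i:\theta_i=j\}$. We assume $k\ge2$, since otherwise no node can be misclassified. Given a symmetric $B\in(0,1]^{k\times k}$ and $\psi\in(0,1]^n$, define the $n\times n$ matrix $P$ by
\[
P_{ij}=\psi_i\psi_jB_{\theta_i\theta_j}.
\]
We write $Y\sim\mathrm{DCBM}(\theta,\psi,B)$ if $Y$ is symmetric with zero diagonal and the entries $Y_{ij}\sim\mathrm{Bernoulli}(P_{ij})$, $i<j$, are independent. The case $\psi=\mathbf 1_n$ is $\mathrm{SBM}(\theta,B)$.

Following \citet{hehir}, put
\[
n_j=|C_j|,\qquad \tilde n_j=\sum_{i\in C_j}\psi_i^2,\qquad
\nu_j=\frac{\tilde n_j}{n_j^2}\sum_{i\in C_j}\psi_i^{-2}.
\]
Let $\nmin=\min_j n_j$ and $\tnmin=\min_j\tilde n_j$, and let $\nsec$ be the second entry when the $n_j$ are listed in decreasing order. The matrix $B$ will always be invertible. Its largest entry is $\max B$, and $\lambda_B=\|B^{-1}\|^{-1}$ is the least absolute value of its eigenvalues. Here $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. We write $\|\cdot\|_F$ for the Frobenius norm and $\be_1,\dots,\be_n$ for the standard basis of $\R^n$.

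\section{The Privacy Mechanism}\label{sec:privacy}

Fix $\eps\in(0,\infty]$ and set
\[
q=\frac1{e^\eps+1},\qquad s=1-2q,
\]
with $q=0$ when $\eps=\infty$. In the \emph{edge-flip mechanism}, node $i$ reports the bits $Y_{ij}$, $j>i$, reversing each independently with probability $q$. The reports form a symmetric matrix $A=\mathcal M_\eps(Y)$ with zero diagonal. For finite $\eps$, altering one edge of $Y$ affects one reported bit, and changes the probability of any output by a factor of at most $(1-q)/q=e^\eps$. This is $\eps$--relationship differential privacy in the sense of \citet{imola}.

Under either block model, the entries $A_{ij}$, $i<j$, are independent Bernoulli variables with
\begin{equation}\label{eq:mean}
\E A_{ij}=q+sP_{ij}\le\mu:=q+s\max B .
\end{equation}
Privacy enters the error bounds through the quantity
\[
g_\eps(B)=\frac{\mu}{s^2}=
\begin{cases}
\dfrac{e^\eps+1}{e^\eps-1}\Bigl(\max B+\dfrac1{e^\eps-1}\Bigr),&\eps<\infty,\\[2mm]
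\max B,&\eps=\infty .
\end{cases}
\]

\section{Clustering Methods}\label{sec:methods}

Let $\gamma\ge0$ and $t\in\{1,2\}$. For points $(x_i)_{i\in I}$ in $\R^k$, labels $\hat\theta_i\in[k]$ and centers $w_1,\dots,w_k$ form a \emph{$(1+\gamma)$-approximate solution} if
\[
\sum_{i\in I}\|x_i-w_{\hat\theta_i}\|^t
\]
is at most $1+\gamma$ times its infimum over all labels and centers. This is the $k$-means problem for $t=2$ and the $k$-medians problem for $t=1$.

Both algorithms of \citet{hehir} start from the downshifted matrix
\[
A_\downarrow=A-q(\mathbf 1_n\mathbf 1_n^T-\mathbf I_n).
\]
Let the columns of $\hat U\in\R^{n\times k}$ be orthonormal eigenvectors for its $k$ eigenvalues of largest absolute value, with ties broken arbitrarily.

\begin{description}
\item[Algorithm 1 ($k$-means).] Let $I=[n]$. Return the labels of a $(1+\gamma)$-approximate $k$-means solution for the rows of $\hat U$.
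\item[Algorithm 2 (normalized $k$-medians).] Let $I$ index the nonzero rows of $\hat U$, and scale these rows to unit length. Label them by a $(1+\gamma)$-approximate $k$-medians solution, and give label $1$ to the nodes outside $I$.
\end{description}

With $\pi$ ranging over permutations of $[k]$, the overall and worst-case misclassification rates are
\begin{align*}
L(\theta,\hat\theta)&=\min_\pi\frac1n\,\bigl|\{i:\pi(\hat\theta_i)\ne\theta_i\}\bigr|,\\
\tilde L(\theta,\hat\theta)&=\min_\pi\max_{j\in[k]}\frac1{n_j}\,\bigl|\{i\in C_j:\pi(\hat\theta_i)\ne j\}\bigr|.
\end{align*}
Like \citet{lei}, we require one permutation to serve all blocks. \citet{hehir} let $\pi$ depend on $j$, which can only decrease $\tilde L$.

\section{Misclassification Bounds}\label{sec:results}

The following are Theorems~5.1 and~5.2 of \citet{hehir}, with their universal constants made explicit.

\subsection{SBM}

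\begin{theorem}\label{thm:sbm}
Suppose $Y\sim\mathrm{SBM}(\theta,B)$, where $B$ is invertible and $\max B\ge\log n/n$. For $\eps\in(0,\infty]$, let $\hat\theta$ be the output of Algorithm~1 on $\mathcal M_\eps(Y)$. Put $c_1=96^2$. If
\begin{equation}\label{eq:sbm}
\frac{(2+\gamma)kn}{\nmin^2\lambda_B^2}\,g_\eps(B)<c_1^{-1},
\end{equation}
then with probability at least $1-n^{-1}$,
\[
\tilde L(\theta,\hat\theta)\le c_1\frac{(2+\gamma)kn}{\nmin^2\lambda_B^2}\,g_\eps(B)
\quad\text{and}\quad
L(\theta,\hat\theta)\le c_1\frac{(2+\gamma)k\nsec}{\nmin^2\lambda_B^2}\,g_\eps(B).
\]
\end{theorem}

\subsection{DCBM}

\begin{theorem}\label{thm:dcbm}
Suppose $Y\sim\mathrm{DCBM}(\theta,\psi,B)$, where $B$ is invertible and $\max B\ge\log n/n$. For $\eps\in(0,\infty]$, let $\hat\theta$ be the output of Algorithm~2 on $\mathcal M_\eps(Y)$. Put $c_2=96$. If
\begin{equation}\label{eq:dcbm}
\frac{(2+\gamma)\sqrt{kn\,g_\eps(B)}}{\tnmin\lambda_B}
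<c_2^{-1}\frac{\nmin}{\sqrt{\sum_{j}n_j^2\nu_j}},
\end{equation}
then with probability at least $1-n^{-1}$,
\[
L(\theta,\hat\theta)\le c_2\,\frac{2+\gamma}{\tnmin\lambda_B}
\sqrt{\frac kn\Bigl(\sum_{j=1}^kn_j^2\nu_j\Bigr)g_\eps(B)} .
\]
\end{theorem}

The original statement has $2.5+\gamma$ in both places and also assumes $\max_{i\in C_j}\psi_i=1$ for each $j$, so it follows from this one. Setting $\eps=\infty$ in the two theorems gives the non-private bounds of \citet[Corollaries~3.2 and~4.3]{lei}.

\section{Discussion}\label{sec:discussion}

The logarithmic loss is avoided for a simple reason. Let $W=A-\E A$, and let $d$ bound the total variance in each row. The columns of $W^m$ are polynomials of degree at most $m$ in the edges, so their monomials are indexed by graphs $S$ with at most $m$ edges. In the Cauchy--Schwarz step, moving to a vertex $j$ costs a factor of at most $\deg_S(j)+1$. Bounding each degree by $m$ would give a bound of order $\sqrt{dm}$ at best, which for $m\approx\log n$ is the matrix Bernstein rate. However, the degrees of \emph{all} the vertices sum to at most $2m$, and this gives order $\sqrt{d+m}$.

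The assumption $\max B\ge\log n/n$ is used only to ensure that $m=\lceil\log n\rceil$ is at most $2n\mu$. Both theorems therefore hold under the weaker assumption $\mu\ge\log n/n$. We have not optimized the constants, and norm bounds with a sharp leading constant are known \citep{lvhy}. What we offer in Lemma~\ref{lem:moment} is a simpler proof of a bound whose order was already known.

\section{Proofs of Main Results}\label{sec:proofs}

We first prove the moment bound. The proof uses the biased Fourier basis \citep[see][Chapter~8]{odonnell}, and its weighted Cauchy--Schwarz step is a form of Schur's test.

\begin{lemma}\label{lem:moment}
Let $A$ be a symmetric $n\times n$ matrix with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(p_{ij})$, $i<j$. Put $W=A-\E A$ and $\sigma_{ij}=\sqrt{p_{ij}(1-p_{ij})}$, and suppose $\sum_{j\ne i}\sigma_{ij}^2\le d$ for all $i$. Then for every integer $m\ge1$,
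\[
\E\|W\|^{2m}\le n\,(8d+4m)^m .
\]
\end{lemma}

\begin{proof}
Let $\mathcal E$ be the set of unordered pairs $ij$ with $\sigma_{ij}>0$. All other entries of $W$ vanish. For $ij\in\mathcal E$ and $S\subseteq\mathcal E$, put $\chi_{ij}=W_{ij}/\sigma_{ij}$ and $\chi_S=\prod_{ij\in S}\chi_{ij}$. By independence, the $\chi_S$ are orthonormal. Checking the two values of $A_{ij}$ shows that $W_{ij}^2=\sigma_{ij}^2+(1-2p_{ij})W_{ij}$, and hence
\begin{equation}\label{eq:mult}
W_{ij}\chi_S=
\begin{cases}
\sigma_{ij}\chi_{S\cup\{ij\}},&ij\notin S,\\
\sigma_{ij}\chi_{S\setminus\{ij\}}+(1-2p_{ij})\chi_S,&ij\in S.
\end{cases}
\end{equation}

Let $\mathcal H$ be the space of random vectors $f=\sum_{i,S}f(i,S)\chi_S\be_i$ whose real coefficients $f(i,S)$ vanish for $|S|>m$. Give it the inner product $\E f^Th$, so that $\E\|f\|^2=\sum_{i,S}f(i,S)^2$. Take $f\in\mathcal H$ with $\E\|f\|^2=1$. By (\ref{eq:mult}),
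\begin{equation}\label{eq:form}
\E f^TWf=2\sum_{i,j,S}a_{ijS}\,f(i,S)f(j,T),
\qquad
a_{ijS}=\begin{cases}\sigma_{ij},&ij\notin S,\\ \frac12-p_{ij},&ij\in S.\end{cases}
\end{equation}
Here the sum runs over $S\subseteq\mathcal E$ and ordered pairs $(i,j)$ with $ij\in\mathcal E$, and $T$ stands for $S\cup\{ij\}$. The factor $2$ accounts for the terms that delete an edge: on exchanging $i$ and $j$, they become the terms that add one.

Let $\deg_T(j)$ be the number of edges of $T$ at $j$, which is at least $1$ in every term of (\ref{eq:form}). By Cauchy--Schwarz,
\[
(\E f^TWf)^2\le4\,
\Biggl(\sum_{i,j,S}a_{ijS}^2\deg_T(j)\,f(i,S)^2\Biggr)
\Biggl(\sum_{i,j,S}\frac{f(j,T)^2}{\deg_T(j)}\Biggr).
\]
In the first sum, fix $(i,S)$ with $|S|\le m$. We always have $a_{ijS}^2\le\frac14$. Also, $\deg_T(j)$ equals $\deg_S(j)+1$ if $ij\notin S$ and $\deg_S(j)$ otherwise. Thus
\[
\sum_{j:\,ij\in\mathcal E}a_{ijS}^2\deg_T(j)
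\le\sum_{j\ne i}\sigma_{ij}^2+\frac14\sum_{j=1}^n\deg_S(j)\le d+\frac m2,
\]
and the first sum is at most $d+m/2$. In the second sum, a given $(j,T)$ arises from exactly $2\deg_T(j)$ triples, because $i$ must be a neighbor of $j$ in $T$, and $S$ must be $T$ or $T\setminus\{ij\}$. So the second sum is at most $2$, and
\[
|\E f^TWf|\le\kappa:=\sqrt{8d+4m}.
\]

The bilinear form $\E h^TWf$ on $\mathcal H$ is symmetric, so by the spectral theorem its norm is at most $\kappa$. By (\ref{eq:mult}), the vectors $f_r=W^r\be_i$ lie in $\mathcal H$ for $0\le r\le m$. For $r<m$ it follows that
\[
\E\|f_{r+1}\|^2=\E f_{r+1}^TWf_r\le\kappa\sqrt{\E\|f_{r+1}\|^2\;\E\|f_r\|^2},
\]
that is, $\E\|f_{r+1}\|^2\le\kappa^2\,\E\|f_r\|^2$. Hence $\E\|W^m\be_i\|^2\le\kappa^{2m}$. Sum over $i$ and use $\|W\|^{2m}\le\|W^m\|_F^2$.
\end{proof}

We next apply this to the spectral embedding. Let $U\in\R^{n\times k}$ have the orthonormal columns $u_j=\tilde n_j^{-1/2}\sum_{i\in C_j}\psi_i\be_i$, and define
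\[
\Pi=UU^T,\qquad\hat\Pi=\hat U\hat U^T,\qquad
\rho=\frac{96\sqrt{kn\,g_\eps(B)}}{\tnmin\lambda_B}.
\]
The second half of the next proof is a standard low-rank argument \citep[cf.][]{mcsherry}, which takes the place of the theorem of \citet{davis}.

\begin{lemma}\label{lem:projection}
Suppose $Y\sim\mathrm{DCBM}(\theta,\psi,B)$, where $B$ is invertible and $\max B\ge\log n/n$. With probability at least $1-n^{-1}$,
\begin{equation}\label{eq:event}
\sqrt8\,\|\hat\Pi-\Pi\|_F\le\rho .
\end{equation}
\end{lemma}

\begin{proof}
Since $\mu$ is a convex combination of $\frac12$ and $\max B$, we have $d:=n\mu\ge\log n$. Take $m=\lceil\log n\rceil$, which is at most $2\log n\le2d$ because $n\ge2$. Lemma~\ref{lem:moment} and Markov's inequality give
\[
\Pr\bigl(\|W\|>4e\sqrt d\,\bigr)\le\frac{n(16d)^m}{(16e^2d)^m}=ne^{-2m}\le n^{-1}.
\]
Assume from now on that $\|W\|\le4e\sqrt d$, and put $M=A_\downarrow/s$. By (\ref{eq:mean}), $s(M-P)=W-s\,\diag(P)$, and $\|s\,\diag(P)\|\le\mu\le\sqrt d$. As $4e+1<12$,
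\[
\|M-P\|\le\eta:=12\sqrt d/s=12\sqrt{n\,g_\eps(B)} .
\]

We have $P=UGU^T$, where $G=\Psi B\Psi$ and $\Psi=\diag(\sqrt{\tilde n_1},\dots,\sqrt{\tilde n_k})$. In particular, $P$ has rank $k$ and $\|G^{-1}\|\le(\tnmin\lambda_B)^{-1}$. If $k<n$, the span of the $k+1$ leading eigenvectors of $M$ contains a unit vector $v$ with $Pv=0$. The $(k+1)$-th largest absolute eigenvalue of $M$ is then at most $\|Mv\|\le\eta$. Thus $\|(\mathbf I_n-\hat\Pi)M\|\le\eta$, which also holds trivially if $k=n$. It follows that $\|(\mathbf I_n-\hat\Pi)P\|\le2\eta$. Since $U=PUG^{-1}$,
\[
\|\hat\Pi-\Pi\|_F^2=2k-2\|\hat\Pi U\|_F^2=2\|(\mathbf I_n-\hat\Pi)U\|_F^2
\le2k\Bigl(\frac{2\eta}{\tnmin\lambda_B}\Bigr)^2=\frac{\rho^2}8. \qedhere
\]
\end{proof}

The rest of the argument is deterministic and takes place on the event (\ref{eq:event}).

\subsection{Approximate $k$-means and $k$-medians}

The map $x\mapsto\hat Ux$ is a linear isometry from $\R^k$ onto the range of $\hat\Pi$, and it sends the $i$-th row of $\hat U$ to $\hat\Pi\be_i$. We use it to move the data points and the fitted centers $w_1,\dots,w_k$ into $\R^n$. Algorithm~1 then clusters the points $x_i=\hat\Pi\be_i$ with $t=2$, and Algorithm~2 clusters $x_i=\hat\Pi\be_i/\|\hat\Pi\be_i\|$, $i\in I$, with $t=1$. The following lemma is the separation argument of \citet{lei}, arranged to cover both cases.

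\begin{lemma}\label{lem:cluster}
Let $z_1,\dots,z_k\in\R^n$ and $r_1,\dots,r_k>0$ satisfy $\|z_j-z_\ell\|\ge r_j+r_\ell$ for $j\ne\ell$. Put $D_j=\{i\in C_j\cap I:\|w_{\hat\theta_i}-z_j\|\ge r_j\}$. Then
\[
\sum_{j=1}^kr_j^t\,|D_j|\le2^{t-1}(2+\gamma)\sum_{i\in I}\|x_i-z_{\theta_i}\|^t .
\]
If every block meets $I\setminus\bigcup_jD_j$, then a single permutation $\pi$ satisfies $\pi(\hat\theta_i)=\theta_i$ for all $i$ in this set.
\end{lemma}

\begin{proof}
The labels $\theta_i$ and centers $\hat\Pi z_j$ are a candidate solution, and $\|x_i-\hat\Pi z_j\|\le\|x_i-z_j\|$ because $\hat\Pi x_i=x_i$. Hence
\[
\sum_{i\in I}\|x_i-w_{\hat\theta_i}\|^t\le(1+\gamma)\sum_{i\in I}\|x_i-z_{\theta_i}\|^t .
\]
For $i\in D_j$ we have $r_j^t\le2^{t-1}\bigl(\|x_i-w_{\hat\theta_i}\|^t+\|x_i-z_j\|^t\bigr)$. Summing proves the inequality.

The $k$ open balls with centers $z_j$ and radii $r_j$ are disjoint. Under the last hypothesis each contains at least one of $w_1,\dots,w_k$, and therefore exactly one. Let $\pi(\ell)$ be the index of the ball containing $w_\ell$.
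\end{proof}

\subsection{SBM}

\begin{proof}[Proof of Theorem~\ref{thm:sbm}]
Here $\tilde n_j=n_j$, and $\Pi\be_i=z_{\theta_i}$ with $z_j=u_j/\sqrt{n_j}$. Put $N_j=\min(n_j,\nsec)$ and $r_j=\frac12N_j^{-1/2}$. For $j\ne\ell$, both $N_j$ and $N_\ell$ are at least $\min(n_j,n_\ell)$, so
\[
\|z_j-z_\ell\|=(n_j^{-1}+n_\ell^{-1})^{1/2}\ge\min(n_j,n_\ell)^{-1/2}\ge r_j+r_\ell .
\]
Lemma~\ref{lem:cluster}, (\ref{eq:event}) and (\ref{eq:sbm}) give, in turn,
\[
\sum_{j=1}^k\frac{|D_j|}{N_j}\le8(2+\gamma)\|\hat\Pi-\Pi\|_F^2\le(2+\gamma)\rho^2<1 .
\]
In particular $|D_j|<n_j$ for all $j$, so after one relabeling every misclassified node lies in $\bigcup_jD_j$. Using $N_j\le n_j$ and $N_j\le\nsec$ respectively, we obtain
\[
\tilde L(\theta,\hat\theta)\le(2+\gamma)\rho^2,\qquad
L(\theta,\hat\theta)\le\frac{\nsec}{n}(2+\gamma)\rho^2 .
\]
These are the stated bounds.
\end{proof}

\subsection{DCBM}

\begin{proof}[Proof of Theorem~\ref{thm:dcbm}]
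Now $\Pi\be_i=\alpha_iu_{\theta_i}$ with $\alpha_i=\psi_i/\sqrt{\tilde n_{\theta_i}}$, and $\sum_i\alpha_i^{-2}=\sum_jn_j^2\nu_j=:V$. Put $y_i=\hat\Pi\be_i/\alpha_i$ and $b_i=\|y_i-u_{\theta_i}\|$. By Cauchy--Schwarz,
\[
\sum_{i=1}^nb_i=\sum_{i=1}^n\alpha_i^{-1}\|(\hat\Pi-\Pi)\be_i\|\le\sqrt V\,\|\hat\Pi-\Pi\|_F .
\]
If $i\notin I$, then $y_i=0$ and $b_i=1$. If $i\in I$, then $\|x_i-y_i\|=\bigl|1-\|y_i\|\bigr|\le b_i$, and so $\|x_i-u_{\theta_i}\|\le2b_i$. Apply Lemma~\ref{lem:cluster} with $z_j=u_j$ and $r_j=2^{-1/2}$. Together with (\ref{eq:event}), it gives
\[
(n-|I|)+\sum_{j=1}^k|D_j|
\le\sum_{i\notin I}b_i+\sqrt8\,(2+\gamma)\sum_{i\in I}b_i
\le(2+\gamma)\rho\sqrt V .
\]
By (\ref{eq:dcbm}), the right side is less than $\nmin$. Every block therefore meets $I\setminus\bigcup_jD_j$, and after one relabeling all nodes of this set are classified correctly. Hence $L(\theta,\hat\theta)\le(2+\gamma)\rho\sqrt V/n$, as claimed.
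\end{proof}

\begin{thebibliography}{99}

\bibitem[Bandeira et~al.(2026)]{fock}
Bandeira, A.~S., Kunisky, D., Nizi\'c-Nikolac, P., Pesenti, L. and Wang, R. (2026), `Matrix concentration and equivalent operators on Fock spaces', arXiv:2610.01982.

\bibitem[Bandeira and van Handel(2016)]{bvh}
Bandeira, A.~S. and van Handel, R. (2016), `Sharp nonasymptotic bounds on the norm of random matrices with independent entries', \emph{Annals of Probability} \textbf{44}(4), 2479--2506.

\bibitem[Davis and Kahan(1970)]{davis}
Davis, C. and Kahan, W.~M. (1970), `The rotation of eigenvectors by a perturbation. III', \emph{SIAM Journal on Numerical Analysis} \textbf{7}(1), 1--46.

\bibitem[Fang(2026)]{fang}
Fang, Y. (2026), `Dimension-free spectral norm bound for weighted Rademacher matrices', preprint, Hexagon 2611.01405. Cited as described in Meller (2026).

\bibitem[Feige and Ofek(2005)]{feige}
Feige, U. and Ofek, E. (2005), `Spectral techniques applied to sparse random graphs', \emph{Random Structures \& Algorithms} \textbf{27}(2), 251--275.

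\bibitem[Friedman et~al.(1989)]{fks}
Friedman, J., Kahn, J. and Szemer\'edi, E. (1989), `On the second eigenvalue of random regular graphs', in \emph{Proceedings of STOC}, 587--598.

\bibitem[Hehir et~al.(2021)]{hehir}
Hehir, J., Slavkovi\'c, A. and Niu, X. (2021), `Consistent spectral clustering of network block models under local differential privacy', arXiv:2105.12615.

\bibitem[Heidary(2026)]{heidary}
Heidary, D. (2026), `SparseStack is an optimal oblivious subspace embedding', arXiv:2609.02978.

\bibitem[Holland et~al.(1983)]{holland}
Holland, P.~W., Laskey, K.~B. and Leinhardt, S. (1983), `Stochastic blockmodels: First steps', \emph{Social Networks} \textbf{5}(2), 109--137.

\bibitem[Imola et~al.(2021)]{imola}
Imola, J., Murakami, T. and Chaudhuri, K. (2021), `Locally differentially private analysis of graph statistics', in \emph{30th USENIX Security Symposium}.

\bibitem[Karrer and Newman(2011)]{karrer}
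Karrer, B. and Newman, M.~E.~J. (2011), `Stochastic blockmodels and community structure in networks', \emph{Physical Review E} \textbf{83}, 016107.

\bibitem[Lata{\l}a et~al.(2018)]{lvhy}
Lata{\l}a, R., van Handel, R. and Youssef, P. (2018), `The dimension-free structure of nonhomogeneous random matrices', \emph{Inventiones Mathematicae} \textbf{214}, 1031--1080.

\bibitem[Lei and Rinaldo(2015)]{lei}
Lei, J. and Rinaldo, A. (2015), `Consistency of spectral clustering in stochastic block models', \emph{Annals of Statistics} \textbf{43}(1), 215--237.

\bibitem[McSherry(2001)]{mcsherry}
McSherry, F. (2001), `Spectral partitioning of random graphs', in \emph{Proceedings of FOCS}, 529--537.

\bibitem[Meller(2026)]{meller}
Meller, R. (2026), `Two-sided estimates for the spectral norm of matrices with independent entries', arXiv:2612.28522.

\bibitem[O'Donnell(2014)]{odonnell}
O'Donnell, R. (2014), \emph{Analysis of Boolean Functions}, Cambridge University Press.

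\bibitem[Warner(1965)]{warner}
Warner, S.~L. (1965), `Randomized response: A survey technique for eliminating evasive answer bias', \emph{Journal of the American Statistical Association} \textbf{60}(309), 63--69.

\end{thebibliography}

\end{document}
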